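\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{oq}[thm]{Open question}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Coding Qubit Sequences into Quantum Random States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the Ku\v{c}era--G\'acs theorem, every bit sequence is computable from a Martin-L\"of random one, and $n+O(\log n)$ random bits are known to suffice for the first $n$ bits. We study this problem for states, that is, infinite sequences of qubits. The decoder is a quantum machine which need not halt and which reads a computable number $u(n)$ of qubits, its use, to produce the first $n$ qubits of the target. We show: (1) There is a pure state which is computable from a quantum Martin-L\"of random state with trace distance error $\eps<1/2$ only if $u(n)=\Omega(2^n)$, and with any fixed error $\eps<1$ only if $u(n)=2^{\Omega(n)}$. For each fixed $\eps>0$, use $O(2^n)$ suffices for every state. (2) Any input from which this pure state is computed with error $\eps<1/2$ and use $\lceil\kappa n\rceil$, for a rational $\kappa\geq1$, has dimension at most $1-1/\kappa$ in the sense of quantum s-tests. This bound is attained. (3) For a computable state, the best asymptotic fidelity with which purifications of its initial segments can be recovered from a quantum Martin-L\"of random state equals a concentration function of its eigenvalues. (4) Every state is computable without error from a quantum Schnorr random state with use $n+O(\log n)$.
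\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We ask how many qubits of an algorithmically random state are needed to store $n$ qubits of an arbitrary state. For quantum Martin-L\"of randomness and a fixed error strictly between $0$ and $1/2$, the answer is $\Theta(2^n)$. Up to a constant factor, nothing does better in the worst case than writing down a classical description of a state vector. For quantum Schnorr randomness, $n+O(\log n)$ qubits suffice. The lower bound comes from a decoherence lemma about quantum operations acting on random inputs. The same lemma gives the exact tradeoff between use and dimension, and determines how well the purifications of a computable state can be recovered from a random state.

\subsection{Coding into random sequences}
Ku\v{c}era \cite{kucera} and G\'acs \cite{gacs} proved that every bit sequence $X$ is computable from some Martin-L\"of random sequence $Y$. Thus randomness places no restriction on the information that a sequence can carry. It also costs very little. G\'acs obtained the first $n$ bits of $X$ from $n+o(n)$ bits of $Y$. Barmpalias and Lewis-Pye \cite{blp} reduced this to $n+O(\log n)$, matching the lower bound of \cite{blpt}. Doty \cite{doty} showed that the best asymptotic ratios for an individual $X$ are its effective dimensions. Recent work treats resource bounded decoders \cite{nat} and $rK$-reducibility \cite{bl}. All of these results concern bit sequences.

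Nies and Scholz \cite{ns} extended Martin-L\"of randomness to states, and Bhojraj \cite{qar} did the same for Schnorr randomness. Several basic classical facts survive the extension, among them the existence of a universal test \cite{ns} and the equivalence of Martin-L\"of and Solovay randomness \cite{qar}. We know of no earlier version of the Ku\v{c}era--G\'acs theorem for states.

\subsection{Entropy and dimension}
Our starting point is Bhojraj's study \cite{vn} of the von Neumann entropy $H(\rho_n)$ of the initial segments of a state $\rho=(\rho_n)_n$. He shows that the quantum Schnorr randomness of a computable state is determined by the eigenvalues of the $\rho_n$, and that it forces $H(\rho_n)/n\to1$. He also introduces quantum s-tests. These give a notion of dimension, which for computable states is at most $\liminf_n H(\rho_n)/n$. He asks whether equality always holds.

It does not. The even mixture of the all-zero sequence and the tracial state has dimension $0$ and entropy rate $1/2$ (Remark \ref{rem:mixture}). This state has two branches which carry information at different rates. A mixture of branches is a classical object. In a quantum state, however, such branches can also be superposed, and our lower bounds come from doing so.

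\subsection{Motivation}
Consider the vector $(|0\rangle+|h\rangle)/\sqrt2$, where $|0\rangle$ is fixed and $|h\rangle$ is a typical unit vector in an orthogonal space of large dimension $r$. Suppose that a machine reads $N$ qubits and outputs this vector. Call everything that the machine discards its environment.

The output $|0\rangle$ carries no information. So, in the first branch, the whole input has to end up in the environment, as otherwise the input could be compressed and would not be random. In the second branch about $\log r$ qubits' worth of the input has to leave through the output. The only way to avoid this is for the machine to know $|h\rangle$ classically, which requires $N$ to be of order $r$. If $N$ is much smaller than $r$, the environment therefore receives different amounts of information in the two branches. It then records which branch occurred, and the superposition is destroyed.

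Section \ref{sec:lemma} makes this precise. The machine is allowed to diverge, as it must be even in the classical theorem, so the test that exposes the input has to be enumerated while the behavior of the machine is being revealed.

Two ideas from quantum information theory are close to this argument. The no-superposing theorems \cite{oghw,gavorova} rule out the creation of a superposition from copies of its unknown branches. Our inputs are not restricted to copies: they may depend on the target in any way, provided that they are random. Entanglement spread \cite{hw,hl,harrow} is the obstruction to creating a superposition of different amounts of entanglement from maximally entangled states without communication. Section \ref{sec:pur} can be read as an algorithmic counterpart, in which a maximally mixed input is replaced by an arbitrary quantum Martin-L\"of random one.

\subsection{Overview and results}
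Section \ref{sec:prelim} defines machines, their use and their error. The use is always a computable function, and each initial segment of the target is produced in a separate run.

\begin{itemize}
\item Section \ref{sec:ml} constructs a pure state $\rho^*$ such that, for every integer $L\geq2$, computing $\rho^*$ from a quantum Martin-L\"of random state with error $\eps<1-1/L$ requires use $\Omega(2^{n/(L-1)})$. It also shows that use $O(2^n)$ suffices for every state and every fixed positive error.
\item Section \ref{sec:lemma} proves the decoherence lemma used in Sections \ref{sec:ml}, \ref{sec:dim} and \ref{sec:pur}.
\item Section \ref{sec:dim} shows that, for rational $\kappa\geq1$, the largest dimension of a state from which $\rho^*$ is computed with use $\lceil\kappa n\rceil$ and error $\eps<1/2$ is $1-1/\kappa$.
\item Section \ref{sec:pur} finds the best asymptotic fidelity for recovering the purifications of a computable state from a quantum Martin-L\"of random state. For independent copies of a qubit which is neither pure nor maximally mixed, it is zero.
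\item Section \ref{sec:schnorr} shows that one machine with use $n+O(\log n)$ computes every state without error from some quantum Schnorr random state.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, except for $\ln$. Let $\HH_n=\mathbb{C}^{2^n}$ be the space of $n$ qubits. An operator $X$ on $\HH_n$ is identified with $X\otimes I$ on $\HH_N$ for $N\geq n$. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. Projections are Hermitian, and $p\vee q$ is the projection onto $\ran p+\ran q$.

\subsection{Random matrices}
A random sign is a random variable uniformly distributed on $\{-1,1\}$. We use the following form of the noncommutative Khintchine inequality (Theorem 4.1.1 in \cite{tropp}).

\begin{thm}\label{thm:khin}
Let $X_1,\dots,X_k$ be $d_1\times d_2$ matrices with $\|\sum_i X_iX_i^*\|\leq v$ and $\|\sum_iX_i^*X_i\|\leq v$. If $\zeta_1,\dots,\zeta_k$ are independent random signs, then
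\[\EE\Big\|\sum_i\zeta_iX_i\Big\|\leq\sqrt{2v\ln(d_1+d_2)}.\]
\end{thm}

\subsection{Quantum algorithmic randomness}
The definitions in this subsection are from \cite{ns,qar}.

A \emph{state} is a sequence $\rho=(\rho_n)_n$, where $\rho_n$ is a density matrix on $\HH_n$ and tracing out the last qubit of $\rho_{n+1}$ gives $\rho_n$. For $X$ on $\HH_n$ put $\rho(X)=\tr(\rho_nX)$. The \emph{tracial state} $\tau$ has $\tau_n=2^{-n}I$. A tensor product of unit vectors on consecutive finite blocks of qubits defines a pure state. A probability measure on Cantor space defines a state whose matrices are diagonal.

A vector or matrix is \emph{algebraic} if its entries are complex algebraic numbers. Such objects have finite codes, and linear algebra can be performed on them exactly. A \emph{special projection} is an algebraic projection. A state is \emph{computable} if $(\rho_n)_n$ is a computable sequence of algebraic matrices.

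\begin{defn}
A \emph{q-$\Sigma^0_1$ set} is a computable increasing sequence $G=(G_n)_n$ of special projections, with $G_n$ on $\HH_n$. Put $\rho(G)=\sup_n\rho(G_n)$. A state $\rho$ is \emph{quantum Martin-L\"of random} (q-MLR) if $\inf_k\rho(G^k)=0$ whenever $(G^k)_k$ is a computable sequence of q-$\Sigma^0_1$ sets with $\tau(G^k)\leq2^{-k}$.

A \emph{quantum Schnorr test} is a computable sequence $(S^m)_m$ of special projections such that $\sum_m\tau(S^m)$ is a computable real. A state $\rho$ is \emph{quantum Schnorr random} if $\rho(S^m)\to0$ for every such test.
\end{defn}

We need two facts, which are Theorems 2.11 and 3.2 of \cite{qar}.

\begin{thm}\label{thm:facts}
\textup{(a)} If $\sigma$ is q-MLR and $(G^k)_k$ is a computable sequence of q-$\Sigma^0_1$ sets with $\sum_k\tau(G^k)<\infty$, then $\sigma(G^k)\to0$.

\textup{(b)} If a probability measure is concentrated on the Martin-L\"of random sequences, then the state it defines is q-MLR.
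\end{thm}

A \emph{c.e.\ projection} on $\HH_N$ is the projection onto the span of a computably enumerable set of algebraic vectors, given by an index for that set. The spans of the finite stages of the enumeration form a q-$\Sigma^0_1$ set, uniformly in the index. Hence Theorem \ref{thm:facts}(a) applies to computable sequences of c.e.\ projections.

\subsection{Computing one state from another}

\begin{defn}
An \emph{operation} from $N$ to $m$ qubits is a computable sequence $\Lambda=(K_t)_{t\geq1}$ of algebraic matrices $K_t:\HH_N\to\HH_m$ with $\sum_tK_t^*K_t\leq I$. It acts by $\Lambda(d)=\sum_tK_tdK_t^*$. Let $u$ be a computable function. A \emph{machine with use $u$} is a uniformly computable sequence $\Phi=(\Phi_n)_n$, where $\Phi_n$ is an operation from $u(n)$ to $n$ qubits.
\end{defn}

Take any classical program which, given $n$, acts on $u(n)$ input qubits and any number of fresh qubits by algebraic gates and measurements, and which may eventually halt with $n$ output qubits. Let it measure all other qubits when it halts. Each halting sequence of measurement outcomes then contributes one matrix $K_t$, and these matrices can be enumerated, with zero matrices as padding. So every such program is a machine. In particular, so is every weak truth-table reduction. The probability of divergence on input $d$ is $1-\tr\Phi_n(d)$.

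\begin{defn}
For a machine $\Phi$ with use $u$ and states $\sigma,\rho$, let
\[\err_n(\Phi,\sigma,\rho)=\max_P\ \tr\big(P(\rho_n-\Phi_n(\sigma_{u(n)}))\big),\]
where $P$ ranges over the projections on $\HH_n$. We say that $\Phi$ \emph{computes $\rho$ from $\sigma$ with error $\eps$} if $\err_n(\Phi,\sigma,\rho)\leq\eps$ for all sufficiently large $n$.
\end{defn}

This error is the trace distance between $\rho_n$ and the output, when divergence is counted as one more output orthogonal to all the others. We do not require the runs for different $n$ to be compatible. Our lower bounds therefore also hold for machines which emit the qubits of $\rho$ one after another. As in the classical theorem, $\sigma$ may depend on $\rho$ in a noncomputable way.

\section{Coding into quantum Martin-L\"of random states}\label{sec:ml}

\begin{thm}\label{thm:main}
There is a pure state $\rho^*$ with the following property. Let $L\geq2$ be an integer and let $\eps<1-1/L$. If a machine with use $u$ computes $\rho^*$ from a q-MLR state with error $\eps$, then
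\[\liminf_n\ u(n)\,2^{-n/(L-1)}>0.\]
In particular, $u(n)=\Omega(2^n)$ if $\eps<1/2$.
\end{thm}

The state is assembled from superpositions of $L$ branches whose dimensions grow geometrically.

\begin{defn}
For $m\geq L\geq2$, let $r=r(m,L)=2^{\lfloor(m-1)/(L-1)\rfloor}$. Let $D_1,\dots,D_L$ be the first consecutive intervals of the computational basis of $\HH_m$ with $|D_j|=r^{j-1}$. They fit, since $r\geq2$ and $2r^{L-1}\leq2^m$. A \emph{random $L$-ladder} on $m$ qubits is the unit vector
\[\psi=\sum_{j=1}^L\frac1{\sqrt{L|D_j|}}\sum_{x\in D_j}\zeta_x|x\rangle,\]
where the $\zeta_x$ are independent random signs.
\end{defn}

Outputting the single basis vector in $D_1$ gives fidelity $1/L$ with $\psi$. The next lemma, proved in Section \ref{sec:lemma}, says that an operation with a short input can do noticeably better only on inputs which overlap a fixed small subspace.

\begin{lem}\label{lem:ladder}
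Let $\Lambda$ be an operation from $N$ to $m$ qubits, let $2\leq L\leq m$, and let $\eta\in(0,1]$ be rational. From these data one can compute an index of a c.e.\ projection $G$ on $\HH_N$ with $\tau(G)\leq\eta$ and with the following property. If $\psi$ is a random $L$-ladder on $m$ qubits, there is a random variable $Z\geq0$ with
\[\EE Z\leq2L\sqrt{\frac{N+m+1}{\eta\, r(m,L)}}\]
such that, for every choice of the signs and every density matrix $d$ on $\HH_N$,
\[\langle\psi|\Lambda(d)|\psi\rangle^{1/2}\leq L^{-1/2}+\tr(dG)^{1/2}+Z.\]
\end{lem}

Here $G$ does not depend on the signs, and $Z$ does not depend on $d$. So $d$ may be chosen after $\psi$ is known.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Proof sketch:} For every use function which is too small, we devote infinitely many blocks of $\rho^*$ to ladders which are too large for it. The positions of these blocks are not computable. The test therefore has one component for every position at which such a block could start.

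\emph{Construction of $\rho^*$:} Call a pair $(u,L)$ \emph{small} if $u$ is computable, $L\geq2$, and $\liminf_nu(n)2^{-n/(L-1)}=0$. For a small pair and $a\geq0$, let $b_{u,L}(a)$ be the least $b\geq a^2+L$ such that
\begin{equation}\label{eq:b}
u(b)+b+1\leq(a+1)^{-6}\,r(b-a,L).
\end{equation}
Such a $b$ exists because $r(b-a,L)\geq2^{(b-a-1)/(L-1)-1}$. For each small pair, $b_{u,L}$ is a computable function.

Let $(u_k,L_k)_{k\geq1}$ list the countably many small pairs, each infinitely often. Put $n_0=0$ and $n_k=b_{u_k,L_k}(n_{k-1})$. Let $\psi_k$ be a random $L_k$-ladder on the qubits $n_{k-1}+1,\dots,n_k$, and put
\[\rho^*=\bigotimes_{k\geq1}|\psi_k\rangle\langle\psi_k|.\]
We show that $\rho^*$ has the required property with probability one.

\emph{Verification:} Fix a small pair $(u,L)$ and a machine $\Phi$ with use $u$. For $a\geq0$ and $b=b_{u,L}(a)$, let $\Lambda^a$ be the operation which applies $\Phi_b$ and then traces out the first $a$ qubits. Apply Lemma \ref{lem:ladder} to $\Lambda^a$, $L$ and $\eta=(a+1)^{-2}$. This gives a computable sequence $(G^a)_a$ of c.e.\ projections with $\sum_a\tau(G^a)<\infty$.

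Let $J$ be the infinite set of $k$ with $(u_k,L_k)=(u,L)$. For $k\in J$, let $Z_k$ be the random variable which the lemma gives for $\Lambda^{n_{k-1}}$ and $\psi_k$. By \eqref{eq:b}, $\EE Z_k\leq2L(n_{k-1}+1)^{-2}$. These bounds are summable, so almost surely $Z_k\to0$ along $J$. There are countably many machines and small pairs, so almost surely this holds for all of them at once. Fix signs for which it does.

Let $\sigma$ be any q-MLR state. By Theorem \ref{thm:facts}(a), $\sigma(G^a)\to0$. The projection $I\otimes|\psi_k\rangle\langle\psi_k|$ on $\HH_{n_k}$ has probability one in $\rho^*$. Hence, for $k\in J$,
\begin{equation}\label{eq:err}
1-\err_{n_k}(\Phi,\sigma,\rho^*)\leq\langle\psi_k|\Lambda^{n_{k-1}}(\sigma_{u(n_k)})|\psi_k\rangle\leq\big(L^{-1/2}+\sigma(G^{n_{k-1}})^{1/2}+Z_k\big)^2.
\end{equation}
The right side tends to $1/L$ along $J$. So $\Phi$ does not compute $\rho^*$ from $\sigma$ with any error $\eps<1-1/L$.
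\end{proof}

We next show that the order $2^n$ is optimal.

\begin{thm}\label{thm:upper}
For every $\eps>0$ there is a machine with use $O(2^n)$ which computes every state with error $\eps$ from some q-MLR state.
\end{thm}

\begin{proof}
Fix an integer $C\geq3$ with $2/(C-1)\leq\eps$. Put $D=2^n$, identify $\HH_n$ with $\mathbb{R}^{2D}$, and normalize all nonzero integer vectors of length at most $C\sqrt D$. By comparing volumes, there are at most $(\pi e(C+1)^2)^D$ of these. Rounding $(C-1)\sqrt D\,v$ shows that every unit vector $v$ is within $\eps$ of one of them, in norm and hence in trace distance. Name these algebraic unit vectors effectively by bit strings of length $C'2^n$, where $C'$ depends only on $C$.

Let $\rho$ be a state. For each $n$, draw a vector from an orthonormal eigenbasis of $\rho_n$ with probability equal to its eigenvalue, and let $w_n$ name a vector within $\eps$ of it. Let $X$ be the random bit sequence $w_1w_2\cdots$.

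By Theorem 1.1 of \cite{blp}, there is a single Turing functional $\Gamma$, which reads $2i+2$ oracle bits to give $i$ output bits, such that every bit sequence equals $\Gamma^Y$ for some Martin-L\"of random $Y$. This relation between the two sequences is Borel. By the Jankov--von Neumann theorem (18.1 in \cite{kechris}), $Y$ can be chosen as a universally measurable function of $X$. Let $\sigma$ be the state defined by the distribution of $Y$. It is q-MLR by Theorem \ref{thm:facts}(b).

On input $n$, the machine measures $O(2^n)$ qubits in the computational basis, runs $\Gamma$ to find $w_n$, and prepares the vector named by $w_n$. By convexity, its output on $\sigma$ is within trace distance $\eps$ of $\rho_n$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} also constrains programs with no computable bound on their use. Aborting such a program when it asks for more than $u(n)$ qubits gives a machine with use $u$, for any computable $u$.

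On the other hand, the error cannot be allowed to tend to $1$. Given $\rho$ and a probability distribution $(c_k)_k$, let $\sigma=\sum_kc_k\,\rho_k\otimes\tau$. Each $\rho_k\otimes\tau$ is at most $2^k\tau$, so $\sigma$ is q-MLR. Since $\sigma_n\geq(\sum_{k\geq n}c_k)\rho_n$, the identity machine has error at most $1-\sum_{k\geq n}c_k$ at length $n$. This can be made to approach $1$ as slowly as we like.
\end{remark}

\section{A decoherence lemma}\label{sec:lemma}

Fix an operation $\Lambda=(K_t)_t$ from $N$ to $m$ qubits. Its \emph{environment} is the space $E=\ell^2$ with basis $(|t\rangle)_{t\geq1}$. Define a contraction $V:\HH_N\to\HH_m\otimes E$ by $Vx=\sum_tK_tx\otimes|t\rangle$. For $e\in\HH_m$ put $V_e=(\langle e|\otimes I)V$, which maps $\HH_N$ to $E$. Let
\[B=\sum_iV_{e_i}V_{e_i}^*,\]
where $(e_i)_i$ is an orthonormal basis of $\HH_m$. This is a positive operator on $E$ with entries $\langle s|B|t\rangle=\tr(K_sK_t^*)$. So $B$ does not depend on the basis, its entries are algebraic and can be computed, and $\tr B\leq2^N$. Up to the factor $2^N$, it describes the environment when the input is maximally mixed.

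The spectral projections of $B$ need not be computable. We replace them by spans of maximal orthonormal sets, a device also used in Theorem 2.9 of \cite{qar}.

\begin{lem}\label{lem:cut}
Uniformly in $\Lambda$ and a rational $\lambda>0$, one can enumerate a set of at most $2^N/\lambda$ finitely supported algebraic vectors in $E$ such that the projection $p$ onto their span satisfies $(I-p)B(I-p)\leq\lambda I$.
\end{lem}

\begin{proof}
Search for a finitely supported algebraic unit vector $v$ which is orthogonal to those already enumerated and has $\langle v|B|v\rangle>\lambda$. If one is found, enumerate it and repeat. The enumerated vectors are orthonormal, so there are at most $\tr B/\lambda$ of them, and some search never ends. The finitely supported algebraic unit vectors in $\ker p$ are dense in its unit sphere. Hence $\langle v|B|v\rangle\leq\lambda$ for all unit vectors $v\in\ker p$.
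\end{proof}

For Section \ref{sec:pur} we allow a finite dimensional reference system $R$, on which $\Lambda$ does not act. For $\Psi\in\HH_m\otimes R$ define
\[A(\Psi)=(\langle\Psi|\otimes I_E)(V\otimes I_R):\HH_N\otimes R\to E.\]
Then $\|A(\Psi)\|\leq\|\Psi\|$, and for every density matrix $d$ on $\HH_N\otimes R$,
\begin{equation}\label{eq:fid}
\langle\Psi|(\Lambda\otimes\id)(d)|\Psi\rangle^{1/2}=\|A(\Psi)d^{1/2}\|_2.
\end{equation}

\begin{lem}\label{lem:dec}
Let $P_1,\dots,P_L$ be mutually orthogonal special projections on $\HH_m$, and let $\lambda_1,\dots,\lambda_{L-1}$ be positive rationals. There are projections $q_1,\dots,q_{L-1}$ on $E$ and a c.e.\ projection $G$ on $\HH_N$, with an index computable from $\Lambda$ and these data, such that:
\begin{enumerate}
\item $(I-q_j)B(I-q_j)\leq\lambda_jI$ for $j<L$.
\item $\tau(G)\leq\sum_{j<L}\tr(P_1+\dots+P_j)/\lambda_j$.
\item Suppose that $\Psi=\Psi_1+\dots+\Psi_L$ has norm at most $1$, where $\Psi_j\in\ran P_j\otimes R$ and $\|\Psi_j\|^2\leq w$ for all $j$. Then, for every density matrix $d$ on $\HH_N\otimes R$,
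\[\langle\Psi|(\Lambda\otimes\id)(d)|\Psi\rangle^{1/2}\leq\sqrt w+\tr(d(G\otimes I))^{1/2}+\sum_{j<L}\|(I-q_j)A(\Psi_{j+1})\|.\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Construction:} Let $p_j$ be given by Lemma \ref{lem:cut} for $\lambda_j$. Put $q_j=p_j\vee\dots\vee p_{L-1}$, and also $q_0=I$ and $q_L=0$. Let $G$ be the projection onto
\[\sum_{j<L}V^*\big(\ran(P_1+\dots+P_j)\otimes\ran p_j\big).\]
If $e\in\HH_m$ is algebraic and $v\in E$ is finitely supported and algebraic, then $V^*(e\otimes v)=\sum_t\langle t|v\rangle K_t^*e$ is an algebraic vector that we can compute. So $G$ is a c.e.\ projection, uniformly in the data.

\emph{Verification:} Statement (1) holds because $q_j\geq p_j$. Statement (2) holds because $p_j$ has rank at most $2^N/\lambda_j$.

For (3), write $A=A(\Psi)$ and $A_j=A(\Psi_j)$. The space $\ran P_j\otimes\ran q_j$ is spanned by the spaces $\ran P_j\otimes\ran p_i$ with $j\leq i<L$, and $V^*$ maps each of these into $\ran G$. Therefore $(P_j\otimes q_j)V(I-G)=0$ for $1\leq j\leq L$. Let $x$ be a unit vector in $\ker G\otimes R$. Then $q_jA_jx=0$ for all $j$, and so
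\[Ax=\sum_{j=1}^L(q_{j-1}-q_j)A_jx+\sum_{j=2}^L(I-q_{j-1})A_jx.\]
The projections $q_{j-1}-q_j$ are mutually orthogonal. This is the sense in which the environment records the branch. It follows that the squared norm of the first sum is at most
\[\sum_j\|A_jx\|^2\leq w\sum_j\|(P_j\otimes I_E\otimes I_R)(V\otimes I_R)x\|^2\leq w.\]
Thus
\[\|A((I-G)\otimes I)\|\leq\sqrt w+\sum_{j<L}\|(I-q_j)A_{j+1}\|.\]
Since $\|A\|\leq1$ and $\|d^{1/2}\|_2=1$, we also have
\[\|Ad^{1/2}\|_2\leq\|A((I-G)\otimes I)\|+\|(G\otimes I)d^{1/2}\|_2.\]
Together with \eqref{eq:fid}, these two inequalities give (3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ladder}]
Apply Lemma \ref{lem:dec} with $R=\mathbb{C}$, with $P_j$ the projection onto the span of $D_j$, and with $\lambda_j=2Lr^{j-1}/\eta$. Since $\tr(P_1+\dots+P_j)\leq2r^{j-1}$, we get $\tau(G)\leq\eta$. Put $\Psi_j=P_j\psi$, $w=1/L$ and
\[Z=\sum_{j<L}\|(I-q_j)A(\Psi_{j+1})\|.\]
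It remains to bound $\EE Z$. Fix $j<L$ and put $X_x=(I-q_j)V_{|x\rangle}$ for $x\in D_{j+1}$. These operators do not depend on the signs, and
\[(I-q_j)A(\Psi_{j+1})=(Lr^j)^{-1/2}\sum_{x\in D_{j+1}}\zeta_xX_x.\]
Moreover,
\[\sum_xX_x^*X_x\leq V^*V\leq I\leq\lambda_jI,\qquad\sum_xX_xX_x^*\leq(I-q_j)B(I-q_j)\leq\lambda_jI.\]
The $X_x$ have a domain of dimension $2^N$, and their ranges lie in a common space of dimension at most $2^{N+m}$. As $\ln(2^N+2^{N+m})\leq N+m+1$, Theorem \ref{thm:khin} gives
\[\EE\|(I-q_j)A(\Psi_{j+1})\|\leq\sqrt{\frac{2\lambda_j(N+m+1)}{Lr^j}}=2\sqrt{\frac{N+m+1}{\eta r}}.\]
Summing over $j<L$ finishes the proof.
\end{proof}

\section{Linear use and quantum s-tests}\label{sec:dim}

We now keep the use linear and ask how close to random the input can be. The following tests were introduced in Section 5 of \cite{vn}.

\begin{defn}
For $s\in[0,1]$, a \emph{quantum s-test} is a computable sequence $(T^i)_i$ of special projections, with $T^i$ on $\HH_{N_i}$, such that $\sum_i2^{-sN_i}\tr T^i<\infty$. It \emph{covers} $\sigma$ if $\limsup_i\sigma(T^i)>0$. The \emph{dimension} $\dim\sigma$ is the infimum of those $s$ for which some quantum s-test covers $\sigma$, and is $1$ if there is no such $s$.
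\end{defn}

\begin{remark}\label{rem:mixture}
Let $\omega_n=\frac12(|0^n\rangle\langle0^n|+\tau_n)$. This state is computable, and $H(\omega_n)=n/2+O(1)$. The projections $|0^n\rangle\langle0^n|$ cover it and form a quantum s-test for every $s>0$. So $\dim\omega=0$, although the entropy rate is $1/2$. This answers the second open question of \cite{vn} in the negative.
\end{remark}

Every q-MLR state has dimension $1$, by Theorem \ref{thm:facts}(a). So every bit sequence is computed with use $n+O(\log n)$ from an input of dimension $1$. For states, the worst case is no better than what one gets by inserting maximally mixed qubits.

\begin{thm}\label{thm:dim}
The state $\rho^*$ of Theorem \ref{thm:main} can be chosen so that the following holds for all rational $\kappa\geq1$. If a machine with use $u(n)\leq\lceil\kappa n\rceil$ computes $\rho^*$ from $\sigma$ with error $\eps<1/2$, then $\dim\sigma\leq1-1/\kappa$.

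Conversely, every state is computed with use $\lceil\kappa n\rceil$ and error $0$ from a state of dimension at least $1-1/\kappa$.
\end{thm}

\begin{proof}
For the converse, place the $i$-th qubit of the given state at position $\lceil\kappa i\rceil$, and fill the other positions with independent maximally mixed qubits. With $s=1-1/\kappa$, the resulting state has $\|\sigma_N\|\leq2^{-sN}$. So $\sum_i\sigma(T^i)<\infty$ for every quantum $s'$-test with $s'\leq s$, and no such test covers $\sigma$.

We show that the random state in the proof of Theorem \ref{thm:main} almost surely satisfies the first claim. Fix $\kappa$, a machine $\Phi$ with use $u(n)\leq\lceil\kappa n\rceil$, and a rational $\theta\in(0,1)$. The pair $(u,2)$ is small. Define $J$ and $\Lambda^a$ as in that proof. For a given $a$, write $b=b_{u,2}(a)$ and $N=u(b)$. This time apply Lemma \ref{lem:ladder} with $L=2$ and $\eta=2^{-\lfloor\theta b\rfloor}$. We obtain a c.e.\ projection $G^a$ on $\HH_N$ of rank at most $2^{N-\theta b+1}$. For $k\in J$ and $a=n_{k-1}$,
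\[\EE Z_k\leq4\sqrt{(N+b+1)\,2^{\theta b-(b-a-1)}}.\]
These bounds are summable, since $a\leq\sqrt b$ and $N\leq\kappa b+1$. So almost surely $Z_k\to0$ along $J$, simultaneously for all $\kappa$, $\Phi$ and $\theta$. Fix such signs, and suppose that $\Phi$ computes $\rho^*$ from $\sigma$ with error $\eps<1/2$. By \eqref{eq:err} there is a $\delta>0$ such that $\sigma(G^a)\geq\delta$ for infinitely many $a$.

The members of a quantum s-test must be given by finite codes, while the $G^a$ are only enumerated. We therefore cover each $G^a$ by boundedly many special projections.

\emph{Construction of the test:} Fix an integer $h>\kappa/\theta$. Given $a$, let $\beta=2^{\lfloor N/h\rfloor+1}$, and enumerate an algebraic orthonormal basis $v_1,\dots,v_D$ of $\ran G^a$. The number $D$ is not known in advance, but $D<\beta^h$. Call an interval of integers \emph{basic} if it has the form
\[(x\beta^{i+1},\ x\beta^{i+1}+y\beta^i],\qquad0\leq i<h,\quad x\geq0,\quad1\leq y<\beta.\]
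Whenever all the vectors indexed by a basic interval have appeared, put the projection onto their span into the test. Do this for all $a$, padding the list with zero projections so that it is a computable sequence.

\emph{Verification:} Each integer lies in at most $h\beta$ basic intervals. So the contribution of $a$ to the sum defining an s-test is at most
\[2^{-sN}h\beta D\leq4h\,2^{(1+1/h-s)N-\theta b}.\]
If $1-\theta/\kappa+1/h<s\leq1$, this decays exponentially in $b\geq a^2$, and we have a quantum s-test. The base $\beta$ expansion of $D$ splits $\{1,\dots,D\}$ into at most $h$ basic intervals. Hence, whenever $\sigma(G^a)\geq\delta$, one of the projections listed for $a$ has probability at least $\delta/h$ in $\sigma$. So the test covers $\sigma$. Letting $\theta\to1$ and $h\to\infty$ gives $\dim\sigma\leq1-1/\kappa$.
\end{proof}

\section{Purifications of computable states}\label{sec:pur}

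A computable state can be prepared with no input at all. In quantum data compression, however, one also wants to preserve the entanglement of the source with other systems. With this requirement the problem is nontrivial for computable states, and its answer depends only on eigenvalues.

Let $\rho_n=\sum_i\alpha^n_i|e^n_i\rangle\langle e^n_i|$ be an eigendecomposition, let $R=\HH_n$, and let
\[\Psi^n=\sum_i\sqrt{\alpha_i^n}\,e^n_i\otimes|i\rangle\in\HH_n\otimes R\]
be the corresponding purification. For a machine $\Phi$ with use $u$ and a state $\sigma$, put
\[F_n(\Phi,\sigma,\rho)=\max_d\ \langle\Psi^n|(\Phi_n\otimes\id)(d)|\Psi^n\rangle,\]
where $d$ ranges over the density matrices on $\HH_{u(n)}\otimes R$ whose first marginal is $\sigma_{u(n)}$. If a channel $\CC$ encodes $\rho_n$ as $\sigma_{u(n)}$, then the entanglement fidelity of $\Phi_n\circ\CC$ on $\rho_n$ is at most $F_n$.

\begin{defn}
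For an integer $c\geq1$, let $Q_n(c)$ be the largest total mass of a set of eigenvalues of $\rho_n$ which lie within a factor $2^c$ of one another:
\[Q_n(c)=\max_{x>0}\sum_{i:\ x\leq\alpha^n_i\leq2^cx}\alpha^n_i.\]
This is nondecreasing in $c$. Put $Q(\rho)=\lim_{c\to\infty}\liminf_nQ_n(c)$.
\end{defn}

\begin{thm}\label{thm:pur}
For every computable state $\rho$,
\[\sup_{\Phi,\sigma}\ \liminf_nF_n(\Phi,\sigma,\rho)=Q(\rho),\]
where $\Phi$ ranges over all machines and $\sigma$ over all q-MLR states. The supremum is unchanged if $\sigma$ is required to be computable and the use to be at most $n+O(1)$.
\end{thm}

\begin{proof}
\emph{Upper bound:} We may assume that $Q(\rho)<1$. Fix $\Phi$, a q-MLR state $\sigma$, a rational $w\in(Q(\rho),1)$ and an integer $h\geq2$. Given $k\geq1$, compute an $n=n(k)\geq k$ with $Q_n(2hk)<w$. For $l\geq0$, let band $l$ consist of those $i$ with
\[2^{-2k(l+1)}<\alpha^n_i\leq2^{-2kl}.\]
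Find a residue class modulo $h$ whose bands have total mass at most $1/h$, and delete these bands. The remaining bands form runs of fewer than $h$ consecutive bands, and each run has mass less than $w$. Starting from the largest eigenvalues, greedily merge consecutive nonempty runs into groups $D_1,\dots,D_L$ of mass at most $w$. Any two consecutive groups together have mass more than $w$, so $L\leq2/w+1$.

Let $P_j$ be the spectral projection of $\rho_n$ for $D_j$, and let $\Psi_j=(P_j\otimes I)\Psi^n$. For $j<L$ pick a deleted band $l_j$ between $D_j$ and $D_{j+1}$, and put $\lambda_j=2^{2kl_j+k}$. Apply Lemma \ref{lem:dec} to $\Phi_n$, and call the resulting c.e.\ projection $G^k$. All of this is effective in $k$.

The eigenvalues in $D_1\cup\dots\cup D_j$ exceed $2^{-2kl_j}$, so there are at most $2^{2kl_j}$ of them. Hence $\tau(G^k)\leq L2^{-k}$, and $\sigma(G^k)\to0$ by Theorem \ref{thm:facts}(a). The eigenvalues in $D_{j+1}$ are at most $2^{-2k(l_j+1)}$. Since the vectors $|i\rangle\in R$ are orthonormal,
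\[A(\Psi_{j+1})A(\Psi_{j+1})^*=\sum_{i\in D_{j+1}}\alpha^n_i\,V_{e^n_i}V_{e^n_i}^*\leq2^{-2k(l_j+1)}B.\]
So $\|(I-q_j)A(\Psi_{j+1})\|^2\leq2^{-2k(l_j+1)}\lambda_j=2^{-k}$. Finally, $\|\Psi^n-\sum_j\Psi_j\|\leq h^{-1/2}$. By \eqref{eq:fid} and Lemma \ref{lem:dec}(3),
\[F_{n(k)}(\Phi,\sigma,\rho)^{1/2}\leq h^{-1/2}+\sqrt w+\sigma(G^k)^{1/2}+L2^{-k/2}.\]
Now let $k\to\infty$, and then let $h\to\infty$ and $w\to Q(\rho)$.

\emph{Lower bound:} We use the embezzling states of van Dam and Hayden \cite{vdh}. Let $\mu_m\in\HH_m\otimes\HH_m$ be the unit vector proportional to $\sum_{j\leq2^m}j^{-1/2}|j\rangle|j\rangle$. Given a bipartite unit vector $\Omega$, apply on each side of $\mu_m$ the isometry which sends $|j\rangle$ to the $j$-th Schmidt vector of $\Omega\otimes\mu_m$, in order of decreasing coefficients. Their theorem says that the distance of the result from $\Omega\otimes\mu_m$ tends to $0$ as $m\to\infty$, uniformly over all $\Omega$ of bounded Schmidt rank.

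We may assume that $Q(\rho)>0$. Fix $0<w<Q(\rho)$, and $c$ such that $Q_n(c)>w$ for all large $n$. Fix an integer $h>2^c/w$ and $\delta>0$. Choose $m$ so that the distance above is at most $\delta$ for Schmidt rank at most $2h$.

Given $n$, compute eigenvalues $\beta_1\geq\dots\geq\beta_r$ of $\rho_n$ which realize $Q_n(c)$. Then $\beta_1\leq2^c/r$. Let $2^\ell$ be the largest power of two not exceeding $\max(1,r/h)$. Split $1,\dots,r$ into consecutive groups of size $2^\ell$. Let $\beta_i'$ be the smallest value in the group of $i$, or $0$ if that group is incomplete. Then $\beta_{i+2^\ell-1}\leq\beta'_i\leq\beta_i$, where $\beta_i=0$ for $i>r$. So, for large $n$,
\[w':=\sum_i\beta_i'\geq Q_n(c)-(2^\ell-1)\beta_1\geq w-2^c/h.\]
Let $\Psi'$ be the unit vector with Schmidt coefficients $\sqrt{\beta'_i/w'}$ on the corresponding Schmidt vectors of $\Psi^n$. Then $\langle\Psi^n|\Psi'\rangle\geq\sqrt{w'}$. There are at most $2h$ complete groups. So, up to local isometries, $\Psi'=\Omega\otimes\Theta_\ell$, where $\Omega$ has Schmidt rank at most $2h$ and $\Theta_\ell\in\HH_\ell\otimes\HH_\ell$ is maximally entangled.

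We can thus compute algebraic isometries $U:\HH_{m+\ell}\to\HH_n\otimes\HH_m$ and $W:\HH_{m+\ell}\to R\otimes\HH_m$ such that $(U\otimes W)(\mu_m\otimes\Theta_\ell)$ is within $\delta$ of $\Psi'\otimes\mu_m$. Let $\Phi_n$ apply $U$ and discard $\HH_m$. Its use is $m+\ell\leq m+n$.

Let $\gamma$ be the marginal of $\mu_m$, and let $\sigma=\gamma\otimes\tau$. This state is computable, and it is q-MLR because $\sigma\leq2^m\tau$. Apply $W$ to the second half of $\mu_m\otimes\Theta_\ell$ and discard its output $\HH_m$. This gives a density matrix $d$ with first marginal $\sigma_{m+\ell}$, which shows that, for large $n$,
\[F_n(\Phi,\sigma,\rho)^{1/2}\geq\sqrt{w-2^c/h}-\delta.\]
Let $h\to\infty$ and $\delta\to0$, and then let $w\to Q(\rho)$.
\end{proof}

For example, the mixture of Remark \ref{rem:mixture} has $Q(\omega)=1/2$.

\begin{cor}\label{cor:iid}
Let $d$ be an algebraic density matrix on one qubit which is neither pure nor maximally mixed, and let $\rho_n=d^{\otimes n}$. Then $\liminf_nF_n(\Phi,\sigma,\rho)=0$ for every machine $\Phi$ and every q-MLR state $\sigma$.
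\end{cor}

\begin{proof}
Draw $i$ with probability $\alpha_i^n$. Then $\log\alpha_i^n$ is a sum of $n$ independent copies of a bounded nonconstant random variable. By the central limit theorem, $Q_n(c)\to0$ for every $c$. So $Q(\rho)=0$.
\end{proof}

\section{Coding into quantum Schnorr random states}\label{sec:schnorr}

The tests in the preceding sections are enumerated, and their traces need not be computable. This feature is essential.

\begin{thm}\label{thm:schnorr}
There is a machine $\Phi$ with use $n+O(\log n)$ such that for every state $\rho$ there is a quantum Schnorr random state $\sigma$ with $\err_n(\Phi,\sigma,\rho)=0$ and $F_n(\Phi,\sigma,\rho)=1$ for all $n$.
\end{thm}

\begin{proof}
\emph{Proof sketch:} The quantum one-time pad \cite{amtw} makes a state maximally mixed by applying random Pauli matrices. To fool only a few given observables, a much smaller random set of pads suffices; this kind of sampling goes back to \cite{aw}. We store the short key in the code itself and choose the pads so that the tests are fooled even though they see the key. The decoder can repeat this choice if it knows which programs are quantum Schnorr tests. As in classical martingale constructions (compare \cite{mm}), we supply that information one bit at a time.

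\emph{The layout of the code:} Put $n_0=0$, and for $j\geq1$ put $n_j=2^{2^j}$ and $\ell_j=2^j+4j+5$. Block $j$ consists of a key register of $\ell_j$ qubits followed by a data register. The data register holds the qubits $n_{j-1}+1,\dots,n_j$ of $\rho$ and then one advice bit $a_{j+1}$. Let $N_j$ be the total length of the first $j$ blocks. They contain $n_j+j$ data qubits.

A \emph{table} for block $j$ assigns to each $y\in\{0,1\}^{\ell_j}$ a tensor product $U_y$ of Pauli matrices (the identity included) on the data register. It defines the channel
\[d\mapsto2^{-\ell_j}\sum_y|y\rangle\langle y|\otimes U_ydU_y^*.\]
Let $\CC_j$ be the tensor product of the channels for the first $j$ blocks. Its adjoint $\CC_j^*$ is completely positive and unital. Once the advice and the tables are fixed, $\sigma$ is obtained by inserting the advice bits into $\rho$ and applying the channel of every block.

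\emph{The advice:} For $X$ on $\HH_M$ with $M\geq N$, let $\pi_N(X)$ be $2^{N-M}$ times the partial trace of $X$ over the last $M-N$ qubits. The map $\pi_N$ is positive, fixes the operators on $\HH_N$, and satisfies
\begin{equation}\label{eq:pi}
\|\pi_N(X)\|\leq2^N\tau(X)\qquad\text{for }X\geq0.
\end{equation}
Effectively list all pairs of programs as $(e_k)_{k\geq2}$, each infinitely often. Let $a_k=1$ if the first program of $e_k$ computes a quantum Schnorr test $(S^m)_m$ and the second computes the real $\sum_m\tau(S^m)$. Otherwise let $a_k=0$.

If $a_k=0$, put $T^k_N=0$ for all $N$. If $a_k=1$, compute $m_k$ with $\sum_{m\geq m_k}\tau(S^m)\leq2^{-N_{k-1}-k}$, and put
\[T^k_N=\lim_s\pi_N(S^{m_k}\vee\dots\vee S^s).\]
The joins increase with $s$, and after stage $s$ their $\tau$-value grows by at most $\sum_{m>s}\tau(S^m)$. By \eqref{eq:pi}, the limit exists and can be computed to any precision from $k$, $N$ and $a_k$. We have
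\begin{equation}\label{eq:T}
0\leq T^k_N\leq I,\qquad\pi_N(T^k_M)=T^k_N\ \text{ for }M\geq N,\qquad\|T^k_{N_{k-1}}\|\leq2^{-k}.
\end{equation}
Also, if $a_k=1$, $m\geq m_k$ and $S^m$ acts on at most $N$ qubits, then $S^m\leq T^k_N$.

\emph{Construction of the tables:} For block $1$ take $U_y=I$. Suppose that $j\geq2$ and the earlier tables are fixed. We claim that some table for block $j$ satisfies
\begin{equation}\label{eq:table}
\|\CC_j^*(T^k_{N_j})-\CC_{j-1}^*(T^k_{N_{j-1}})\otimes I\|<2^{-j}\qquad\text{for }2\leq k\leq j.
\end{equation}
Fix $k$ and put $Y_y=\langle y|(\CC_{j-1}^*\otimes\id)(T^k_{N_j})|y\rangle$. This is an operator on $n_j+j$ data qubits with $0\leq Y_y\leq I$, and
\[\CC_j^*(T^k_{N_j})=2^{-\ell_j}\sum_yU_y^*Y_yU_y.\]
Choose the $U_y$ independently and uniformly. Averaging over Pauli matrices takes the normalized partial trace over the new data register, and averaging over $y$ does the same for the new key register. By \eqref{eq:T}, the expectation of the last display is therefore $\CC_{j-1}^*(T^k_{N_{j-1}})\otimes I$.

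Let the $\zeta_y$ be independent random signs. By symmetrization, and then Theorem \ref{thm:khin} with $v=2^{\ell_j}$, the expectation of the norm in \eqref{eq:table} is at most
\[2\cdot2^{-\ell_j}\,\EE\Big\|\sum_y\zeta_yU_y^*Y_yU_y\Big\|\leq2\sqrt{2(n_j+j+1)2^{-\ell_j}}<4^{-j}.\]
Here we used $n_j+j+1\leq2n_j$. The sum of these expectations over $k$ is less than $j4^{-j}<2^{-j}$, which proves the claim.

Given $a_2,\dots,a_j$, the strict inequalities \eqref{eq:table} can be verified by a finite computation whenever they hold. Search through the finitely many tables in parallel, and take the first for which they are verified.

\emph{The state $\sigma$ is quantum Schnorr random:} Let $(S^m)_m$ be a quantum Schnorr test, and let $k$ be one of the infinitely many numbers for which $e_k$ describes it and $a_k=1$. For $m\geq m_k$ and large $j$, \eqref{eq:T} and \eqref{eq:table} give
\[\sigma(S^m)\leq\sigma(T^k_{N_j})\leq\|\CC_j^*(T^k_{N_j})\|\leq2^{-k}+\sum_{i\geq k}2^{-i}=3\cdot2^{-k}.\]
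Since $k$ can be taken arbitrarily large, $\sigma(S^m)\to0$.

\emph{Decoding:} The machine works through the blocks in order. In block $i$ it computes the table from the advice bits already read, measures the key $y$, undoes $U_y$ one qubit at a time, and measures the advice bit $a_{i+1}$. It stops as soon as it has recovered $n$ qubits of $\rho$. On other inputs the advice may be wrong and the machine may diverge, but on $\sigma$ it always halts.

If $n_{j-1}<n\leq n_j$, the use is $u(n)=n+(j-1)+\sum_{i\leq j}\ell_i$. This is $n+O(\log n)$, since $\log n>2^{j-1}$ for $j\geq2$. Because the $U_y$ are tensor products, the first $u(n)$ qubits of $\sigma$ are obtained from the first $n$ qubits of $\rho$ by a channel, and $\Phi_n$ is a left inverse of that channel. Hence the error is $0$ and $F_n=1$.
\end{proof}

\section{Discussion and open questions}

For bit sequences, use $n+O(\log n)$ suffices whether the input is required to be Martin-L\"of random or only Schnorr random. For states the two requirements are exponentially far apart, by Theorems \ref{thm:main} and \ref{thm:schnorr}. When purifications have to be preserved, Corollary \ref{cor:iid} shows that no computable use closes the gap.

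The encoder of Theorem \ref{thm:schnorr} is the same for all $\rho$, but it is not computable. It sends the all-zero sequence to a quantum Schnorr random state with $H(\sigma_N)=O(\log N)$, and by Section 3 of \cite{vn} such a state cannot be computable.

For errors strictly between $0$ and $1/2$, our bounds on the use agree up to a constant factor. For larger errors they determine only that the use is exponential.

\begin{oq}
Is the exponent $1/(L-1)$ in Theorem \ref{thm:main} optimal for errors strictly between $1-1/(L-1)$ and $1-1/L$, when $L\geq3$?
\end{oq}

The machine of Theorem \ref{thm:schnorr} emits the qubits of $\rho$ one after another. The machine of Theorem \ref{thm:upper} starts afresh for each $n$.

\begin{oq}
What is the optimal use for computing an arbitrary state from a q-MLR state, if the qubits must be emitted one after another in a single run?
\end{oq}

\begin{thebibliography}{99}

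\bibitem{aw} R. Ahlswede and A. Winter, \emph{Strong converse for identification via quantum channels}, IEEE Trans. Inform. Theory 48 (2002).

\bibitem{amtw} A. Ambainis, M. Mosca, A. Tapp and R. de Wolf, \emph{Private quantum channels}, Proc. 41st IEEE Symposium on Foundations of Computer Science (2000).

\bibitem{blp} G. Barmpalias and A. Lewis-Pye, \emph{Optimal redundancy in computations from random oracles}, J. Comput. System Sci. 92 (2018). arXiv:1606.07910.

\bibitem{blpt} G. Barmpalias, A. Lewis-Pye and J. Teutsch, \emph{Lower bounds on the redundancy in computations from random oracles via betting strategies with restricted wagers}, Inform. and Comput. 251 (2016).

\bibitem{bl} G. Barmpalias and L. Liu, \emph{Martin-L\"of randomness and rK-reducibility}, arXiv:2610.39174 (2026).

\bibitem{qar} T. Bhojraj, \emph{Quantum algorithmic randomness}, J. Math. Phys. 62 (2021). arXiv:2008.03584.

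\bibitem{vn} T. Bhojraj, \emph{von Neumann entropy and quantum algorithmic randomness}, arXiv preprint (December 2024).

\bibitem{vdh} W. van Dam and P. Hayden, \emph{Embezzling entangled quantum states}, arXiv:quant-ph/0201041 (2002).

\bibitem{doty} D. Doty, \emph{Dimension extractors and optimal decompression}, Theory Comput. Syst. 43 (2008). arXiv:cs/0606078.

\bibitem{gacs} P. G\'acs, \emph{Every sequence is reducible to a random one}, Inform. and Control 70 (1986).

\bibitem{gavorova} Z. Gavorov\'a, \emph{Topologically driven no-superposing theorem with a tight error bound}, arXiv:2111.02391 (2021).

\bibitem{harrow} A. W. Harrow, \emph{Entanglement spread and clean resource inequalities}, arXiv:0909.1557 (2009).

\bibitem{hl} A. W. Harrow and H.-K. Lo, \emph{A tight lower bound on the classical communication cost of entanglement dilution}, IEEE Trans. Inform. Theory 50 (2004).

\bibitem{hw} P. Hayden and A. Winter, \emph{Communication cost of entanglement transformations}, Phys. Rev. A 67 (2003).

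\bibitem{kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer (1995).

\bibitem{kucera} A. Ku\v{c}era, \emph{Measure, $\Pi^0_1$-classes and complete extensions of PA}, in Recursion Theory Week, Lecture Notes in Math. 1141, Springer (1985).

\bibitem{mm} W. Merkle and N. Mihailovi\'c, \emph{On the construction of effectively random sets}, J. Symbolic Logic 69 (2004).

\bibitem{nat} S. Nandakumar, Akhil S and C. S. Tiwari, \emph{Resource bounded Ku\v{c}era--G\'acs theorems}, arXiv:2605.21546 (2026).

\bibitem{ns} A. Nies and V. B. Scholz, \emph{Martin-L\"of random quantum states}, J. Math. Phys. 60 (2019). arXiv:1709.08422.

\bibitem{oghw} M. Oszmaniec, A. Grudka, M. Horodecki and A. W\'ojcik, \emph{Creation of superposition of unknown quantum states}, arXiv:1505.04955 (2015).

\bibitem{tropp} J. A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn. 8 (2015).

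\end{thebibliography}

\end{document}
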